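# SHARP RANK THRESHOLDS FOR MULTISCALE MARTINGALE MMD TESTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The multiscale martingale maximum mean discrepancy test uses a chi-square reference whose degrees of freedom equal the rank $r$ of the null covariance. Existing theory fixes $r$. We ask how fast it may grow with the sample size $n$. With polylogarithmically bounded whitened features, the null law is approximately a chi-square law translated by $\mathcal B/\log n$, where $\mathcal B$ is an explicit function of the commutators and products of the whitened kernels. The reference is asymptotically exact for arbitrary kernels when $r=o(\log^{2/3}n)$. For diffusion kernels on a homogeneous manifold, with a null density bounded above and below, $r=o(\log^2 n)$ suffices on every grid. Diffusion kernels on the circle show that both exponents are sharp. Beyond $\log^2 n$, the type I error can tend to one under a fixed von Mises law. Uniform laws on generic finite sets have a third threshold, at $r\asymp\log n$. A plug-in correction removes the translation without resampling.

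## 1 INTRODUCTION

The bearings of two groups of homing pigeons can differ in their first harmonic or in a much higher one, and the analyst does not know which in advance. Anonymous (2026) compares such samples through heat kernels at six diffusion times, built from fifty frequencies on the circle. The six statistics are standardized by their joint quadratic variation, and the result is referred to a chi-square law. Since this calibration is designed to absorb redundancy among the kernels, adding further times and frequencies seems harmless. We ask how many can be added before the test loses its level.

The maximum mean discrepancy (MMD) is a distance between mean kernel features (Gretton et al., 2012). Chatterjee and Bhattacharya (2025) combine several quadratic MMD statistics in a Mahalanobis form. Chatterjee and Ramdas (2026) introduce the martingale version and obtain a chi-square limit for a fixed number of kernels. Anonymous (2026) extends that limit to fixed diffusion grids with singular covariance, and mentions a growing number of spectral modes as a further direction. Cai and Hu (2026) treat growing collections of degenerate U-statistics through their maximum, which involves no inverse covariance. We know of no earlier result for the martingale quadratic form at growing rank.

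The closest analogy is with Wilks' theorem. On a logarithmic time scale, the normalized past feature sum resembles an Ornstein–Uhlenbeck process. The multiscale statistic then resembles a likelihood ratio statistic for its drift, observed for a time $\log n$. Mean corrections to likelihood ratios are classical in fixed dimension (Lawley, 1956), including for autoregressions (Taniguchi, 1988). For independent observations, Portnoy (1988) and He et al. (2021) study how far the dimension can grow. These results do not apply here: the increments are dependent, and the earliest ones are non-Gaussian and can have leverage close to one.

We prove an expansion of the statistic at growing rank and compute its Bartlett-type term. The early increments change the score and its covariance by amounts that cancel, and the remaining bias is determined by the algebra of the whitened kernels. For one statistic on one manifold, the circle, the critical rank is $\log^{2/3}n$, $\log n$ or $\log^2 n$ according to the null law. Sections 2 to 4 give the definitions, the general theory and the circle thresholds. Proofs are in the appendix.

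## 2 METHODOLOGY

### 2.1 SPECTRAL KERNELS AND THE MULTISCALE STATISTIC

Let $M$ be a closed connected Riemannian manifold with volume normalized to one. Let $\varphi=(\varphi_1,\dots,\varphi_J)^\top$ list its first nonconstant real orthonormal Laplace eigenfunctions, in complete eigenspaces, with eigenvalues $\lambda_j$. Apart from a constant that cancels, the truncated diffusion kernels at times $t_1,\dots,t_L$ are

$$k_l(x,y)=\varphi(x)^\top F_l\,\varphi(y),\qquad F_l=\operatorname{diag}(e^{-t_l\lambda_j})_{j\le J}. \tag{1}$$

By *arbitrary kernels* we mean (1) with any finite feature map and any symmetric matrices $F_l$.

We work under the null hypothesis, so $X_1,Y_1,\dots,X_n,Y_n$ are independent with common law $P$. The law, features and grid may depend on $n$. Put $\zeta_i=\varphi(X_i)-\varphi(Y_i)$ and

$$D_{il}=\frac1{i-1}\sum_{j<i}\zeta_j^\top F_l\zeta_i,\qquad S_n=\sum_{i=2}^nD_i,\qquad \widehat\Sigma_n=\sum_{i=2}^nD_iD_i^\top .$$

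The multiscale statistic uses the Moore–Penrose inverse:

$$Q_n=S_n^\top\widehat\Sigma_n^{+}S_n . \tag{2}$$

Let $\Gamma=\mathbb E D_2D_2^\top$ and $r=\operatorname{rank}\Gamma\ge1$. The size at nominal level $\alpha\in(0,1)$ is $\pi_n=\mathbb P(Q_n>\chi^2_{r,1-\alpha})$. We call the chi-square reference *exact* for a statistic if the Kolmogorov distance between its law and $\chi^2_r$ tends to zero.

The rank-adaptive statistic $Q_n^{\rm RA}$ of Anonymous (2026) inverts only the eigenvalues of $\widehat\Sigma_n/\log n$ above a cutoff $\kappa_n$. Every $D_i$ lies in the range of $\Gamma$ almost surely. Hence $Q_n^{\rm RA}=Q_n$ whenever the cutoff recovers the true rank, which is the regime of that paper's null theorem.

### 2.2 THE CONTRAST SPACE

Write $\operatorname{Cov}(\zeta_1)=UU^\top$, where $U$ has $p$ independent columns, and $\zeta_i=U\xi_i$. The vectors $\xi_i\in\mathbb R^p$ are symmetric and have identity covariance. Define the contrast space

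$$\mathcal V=\operatorname{span}\{U^\top F_lU:l\le L\},$$

with the Frobenius inner product. Since $\Gamma$ is the Gram matrix of these generators, $\dim\mathcal V=r$.

The statistic (2) is the squared length of the projection of the all-ones vector onto the column space of $(D_{il})$. It therefore depends on the kernels only through $\mathcal V$, and we may compute it in an orthonormal basis $H_1,\dots,H_r$ of $\mathcal V$. The error terms below involve

$$\gamma=\mathbb E\max\{|H\xi_1|^2:H\in\mathcal V,\ \|H\|_F=1\},$$

which always lies in $[1,r]$.

### 2.3 BIAS COEFFICIENT AND CORRECTED STATISTIC

Let $\Pi$ be the orthogonal projection onto $\mathcal V$ and $\Pi^\perp=I-\Pi$. Write $H\circ H'=(HH'+H'H)/2$ and $\Omega=\sum_aH_a^2$. The bias coefficient is

$$\mathcal B=\sum_{a,b}\|H_aH_b-H_bH_a\|_F^2-4\sum_{a,b}\|\Pi^\perp(H_a\circ H_b)\|_F^2-4\|\Pi^\perp\Omega\|_F^2 . \tag{3}$$

It does not depend on the choice of $U$ or of the basis. It involves $P$ only through $\operatorname{Cov}(\zeta_1)$. Substituting $n^{-1}\sum_i\zeta_i\zeta_i^\top$ for this covariance gives an estimate $\widehat{\mathcal B}$ and the corrected statistic

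$$Q_n^{\rm c}=Q_n-\widehat{\mathcal B}/\log n .$$

## 3 THEORETICAL RESULTS

We first expand the null statistic and then derive sufficient conditions on the rank. The proofs are in Sections A to C.

### 3.1 NULL EXPANSION AT GROWING RANK

Suppose that, for some fixed $c_0,\delta>0$ and all large $n$,

$$|\xi_1|\le(\log n)^{c_0}\ \text{ almost surely},\qquad \gamma\le(\log n)^{1-\delta}. \tag{4}$$

Set $\theta=(\gamma/\log n)^{1/2}$. We place no condition on $L$ or on the conditioning of $\Gamma$.

**Theorem 3.1** (Null expansion)**.** *Assume (4). On an extension of the probability space there are variables $Z_n$, for which the chi-square reference is exact, such that for every $\epsilon>0$*

$$Q_n=Z_n+\frac{\mathcal B}{\log n}+O_{\mathbb P}\big\{(\log n)^\epsilon(\sqrt r\,\theta+r\theta^3)\big\}. \tag{5}$$

*If $\kappa_n$ is at most half the smallest positive eigenvalue of $\Gamma$, then with probability tending to one the estimated rank is $r$ and $Q_n^{\rm RA}=Q_n$.*

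If the increments were independent and symmetric, flipping their signs would give $\mathbb EQ_n=\mathbb E\operatorname{rank}\widehat\Sigma_n$ (Eaton and Efron, 1970). The bias in (5) therefore comes from reusing each observation in later increments.

The terms of (3) act in opposite directions. Noncommuting contrasts inflate the statistic, while products that leave $\mathcal V$ deflate it. Diffusion kernels commute with one another, but whitening by a nonuniform law generally destroys this property.

**Corollary 3.2** (Criterion for chi-square calibration)**.** *Assume (4) and $r\theta^6\le(\log n)^{-\delta}$.*

*(i) The chi-square reference is exact for $Q_n$ if and only if $\mathcal B=o(\sqrt r\log n)$.*

*(ii) If $r\to\infty$ and $\mathcal B/(\sqrt{2r}\log n)\to\mu\in[-\infty,\infty]$, then $\pi_n\to1-\Phi(z_{1-\alpha}-\mu)$.*

*(iii) The chi-square reference is exact for $Q_n^{\rm c}$.*

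Here $\Phi$ is the standard normal distribution function and $z_{1-\alpha}$ its quantile.

### 3.2 SUFFICIENT CONDITIONS ON THE RANK

A manifold is homogeneous if its isometries act transitively. Examples are spheres, flat tori, rotation groups and Grassmannians with their usual metrics.

**Theorem 3.3** (Admissible ranks)**.**

*(i) For arbitrary kernels and null laws with $|\xi_1|\le(\log n)^{c_0}$, the reference is exact for $Q_n$ if $r=o(\log^{2/3}n)$.*

*In (ii) and (iii), let $M$ be homogeneous, let $P$ have a density between two fixed positive constants, and use diffusion kernels with $J\le(\log n)^{c_0}$ on any grid.*

*(ii) The reference is exact for $Q_n$ if $r=o(\log^2n)$.*

*(iii) If $r\le(\log n)^{3-\delta}$, the reference is exact for $Q_n^{\rm c}$. In this range it is also exact for $Q_n$ on spheres of dimension at least two. If $P$ is uniform, then $\limsup\pi_n\le\alpha$.*

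## 4 THREE THRESHOLDS ON THE CIRCLE

Let $M=\mathbb R/\mathbb Z$ and retain $K$ frequencies, so that $J=2K$. Throughout this section the grid contains at least $K$ distinct diffusion times. The contrast space is then generated by the kernels $\cos2\pi k(x-y)$, $1\le k\le K$, whatever the times are. The proofs are in Section D.

### 4.1 SMOOTH NULL LAWS

For a positive density $f$, define

$$\begin{aligned}
f_2(s)&=\int f(x)f(x+s)\,dx,\\
f_3(s,t)&=\tfrac12\sum_{\pm}\int f(x)f(x\pm s)f(x\pm(s+t))\,dx,\\
f_4(s,t)&=\int f(x)f(x+s)f(x+t)f(x+s+t)\,dx .
\end{aligned}$$

Let $u=f*(1/f_2)$ and

$$\beta(f)=2\left\{\iint\frac{f_3(s,t)^2\,ds\,dt}{f_2(s)f_2(t)f_2(s+t)}-\iint\frac{f_4(s,t)\,ds\,dt}{f_2(s)f_2(t)}-\int f^2u^2+\frac{(\int f^2u)^2}{\int f^2}\right\}. \tag{6}$$

**Theorem 4.1** (Threshold $\log^2n$)**.** *Let $P$ have a fixed positive real-analytic density $f$, and let $K\to\infty$ with $K\le(\log n)^{c_0}$. Then $r=K$ and $\mathcal B/r\to\beta(f)$. If $r/\log^2n\to c\in[0,\infty)$, then*

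$$\pi_n\to1-\Phi\big(z_{1-\alpha}-\beta(f)\sqrt{c/2}\big).$$

*If $r/\log^2n\to\infty$ and $\beta(f)>0$, then $\pi_n\to1$. Uniformly over $\|f-1\|_\infty\le1/2$,*

$$\beta(f)=2\sum_{k\ne0}|\widehat f(k)|^4+O(\|f-1\|_\infty^6). \tag{7}$$

By (7), $\beta$ becomes positive on leaving the uniform law in any fixed direction. A von Mises law of small concentration $\kappa$ has $\beta\sim\kappa^4/4$. Under this fixed smooth law, the test with $\log^3n$ frequencies rejects a true null with probability tending to one. Thus the exponent in Theorem 3.3(ii) cannot be improved.

### 4.2 NULL LAWS WITH FINITE SUPPORT

**Theorem 4.2** (Thresholds $\log n$ and $\log^{2/3}n$)**.** *Let $P$ have finite support, and let $K$ be at least the number of distinct nonzero distances in the support. Then $r$ equals that number. Suppose $r\to\infty$.*

*(i) Let $P$ be uniform on $p+1$ points with distinct pairwise distances, where $p\le(\log n)^{1-\delta}$. Then $r=p(p+1)/2$ and $\mathcal B=p(p-1)(p+2)/2$. If $r/\log n\to c\in[0,\infty]$, then $\pi_n\to1-\Phi(z_{1-\alpha}-c)$.*

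*(ii) For even $\nu\le(\log n)^{1-\delta}$, let*

$$P=\tfrac78\operatorname{Unif}\{j/\nu:0\le j<\nu\}+\tfrac1{32}\big(\delta_0+\delta_{1/2}+\delta_{1/(4\nu)}+\delta_{1/2+1/(4\nu)}\big).$$

*Then $r=3\nu/2$ and $-\mathcal B\asymp r^2$. The reference is exact for $Q_n$ if and only if $r=o(\log^{2/3}n)$. If $r/\log^{2/3}n\to\infty$, then $\pi_n\to0$.*

In (i), a support of order $\sqrt{\log n}$ points already inflates the size. Part (ii) shows that the exponent in Theorem 3.3(i) is sharp even within diffusion kernels.

## 5 CONCLUDING REMARKS

Recovering the covariance rank does not by itself justify the chi-square reference. The martingale accumulates variance for a logarithmic time, and its self-normalization bias becomes visible at polylogarithmic rank. Formula (3) gives the sign and size of this bias, and subtracting its estimate extends the valid range.

The results are asymptotic, and we report no simulations. They are consistent with the fixed-grid theorem of Anonymous (2026). They concern cutoffs that retain every direction, which for an ill-conditioned diffusion grid means a very small cutoff or, equivalently, rescaled kernels. We do not treat cutoffs that discard directions, or more than polylogarithmically many features. For spheres of dimension at least two, and for the corrected statistic, we have not located the threshold.

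## A PRELIMINARY BOUNDS AND MARTINGALE TOOLS

We write $\|\cdot\|$ for the operator norm and $\|Y\|_q=(\mathbb E\|Y\|^q)^{1/q}$. Constants $C,c$ may vary between occurrences. Besides the Gaussian Poincaré inequality and Gaussian moment equivalence, we use four published inequalities. In them, $q\ge2$, matrix dimensions are at most $d$, and $q'=q+\log d$.

**(T1)** For independent centered random matrices $Y_k$, let $\sigma^2=\|\sum\mathbb EY_kY_k^\top\|\vee\|\sum\mathbb EY_k^\top Y_k\|$. Then
$$\Big\|\sum Y_k\Big\|_q\le C\sqrt{q'}\,\sigma+Cq'\Big(\sum\mathbb E\|Y_k\|^q\Big)^{1/q}.$$
This follows from Chen et al. (2012, Theorem A.1) by symmetrization and dilation.

**(T2)** A matrix $Y$ with centered jointly Gaussian entries satisfies $\|Y\|_q^2\le Cq'(\|\mathbb EYY^\top\|\vee\|\mathbb EY^\top Y\|)$ (Tropp, 2012).

**(T3)** For a matrix-valued polynomial $\Psi$ and independent standard Gaussian vectors $z,z'$, we have $\|\Psi(z)-\mathbb E\Psi(z)\|_q\le\frac\pi2\|\sum_jz_j'\partial_j\Psi(z)\|_q$ (Pisier, 1986).

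**(T4)** For a standard Gaussian matrix $\Xi$ and bounded sets $\mathcal Y,\mathcal Z$, Chevet's inequality gives
$$\mathbb E\sup_{y\in\mathcal Y,\,z\in\mathcal Z}y^\top\Xi z\le C\{\operatorname{rad}(\mathcal Y)\operatorname{w}(\mathcal Z)+\operatorname{rad}(\mathcal Z)\operatorname{w}(\mathcal Y)\},$$
where $\operatorname{rad}$ is the Euclidean radius and $\operatorname{w}$ the Gaussian width (Vershynin, 2018, Theorem 8.7.1).

For $u\in\mathbb R^r$ put $H_u=\sum_au_aH_a$. Let $\mathcal L(x)$ be the $p\times r$ matrix with $\mathcal L(x)u=H_ux$, and let $\mathcal M(x)=\mathcal L(x)^\top\mathcal L(x)$. Thus $\gamma=\mathbb E\|\mathcal M(\xi_1)\|$. Any centered vector $x$ with identity covariance satisfies

$$\mathbb E\mathcal M(x)=I,\qquad\mathbb E\mathcal L(x)\mathcal L(x)^\top=\Omega. \tag{8}$$

Set
$$\tau_{abc}=\operatorname{tr}(H_aH_bH_c),\qquad\Lambda=\|\Omega\|_F^2=\sum_{a,b}\|H_aH_b\|_F^2,\qquad\Lambda'=\sum_{a,b}\operatorname{tr}(H_aH_bH_aH_b).$$

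**Lemma A.1** (Trace identities and bounds)**.** *We have $1\le\gamma\le r$, $\|\Omega\|\le\gamma$, $\Lambda\le\gamma r$, and*

$$\mathcal B=4\|\Pi\Omega\|_F^2+4\sum\tau_{abc}^2-8\sum\|H_a\circ H_b\|_F^2=4\Big(\|\Pi\Omega\|_F^2+\sum\tau_{abc}^2-\Lambda-\Lambda'\Big). \tag{9}$$

*Moreover, $|\mathcal B|\le8\Lambda$ and $\mathcal B\le8r^{3/2}-4\|\Pi^\perp\Omega\|_F^2$. For any ordering of the six factors $H_a,H_a,H_b,H_b,H_c,H_c$, the trace of their product, summed over $a,b,c$, is at most $\gamma\Lambda$ in absolute value.*

*Proof.* The first three bounds follow from (8), Jensen's inequality and $\operatorname{tr}\Omega=r$.

The commutator sum in (3) equals $2\Lambda-2\Lambda'$. Also $\sum\|H_a\circ H_b\|_F^2=(\Lambda+\Lambda')/2$ and $\sum\|\Pi(H_a\circ H_b)\|_F^2=\sum\tau_{abc}^2$. These identities give (9). Each of the three sums of squares in its middle expression lies in $[0,\Lambda]$, so $|\mathcal B|\le8\Lambda$.

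The symmetric matrix $\Psi=\sum H_a\otimes H_a$ has $\operatorname{tr}\Psi^2=r$. Hence $\sum\tau_{abc}^2=\operatorname{tr}\Psi^3\le r^{3/2}$. Since $\Lambda'$ is the trace of $\Psi^2$ times the tensor flip, $|\Lambda'|\le r$. This gives the upper bound on $\mathcal B$.

For the last claim, read the six letters cyclically. If two equal letters are adjacent, they sum to $\Omega$, and the remaining factors sum to a matrix of nuclear norm at most $\Lambda$. Otherwise some letter, say $c$, occupies opposite positions. Indeed, pairs at distance two preserve parity and cannot match all three odd positions. The word is then $H_cYH_cY'$ with $Y,Y'\in\{H_aH_b,H_bH_a\}$. Cauchy–Schwarz gives $|\sum_c\operatorname{tr}(H_cYH_cY')|\le\gamma\|Y\|_F\|Y'\|_F$, and we sum over $a,b$. □

For the rest of Sections A and B assume (4). Then $p$ and $r$ are bounded by powers of $\log n$. Let $m=\lceil(\log n)^D\rceil$, for a constant $D\ge1$ chosen later. Call the indices $i\le m$ *early* and the others *late*. On the late indices define

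$$\mathsf A_{ij}=\frac{\mathbf 1\{i\ne j\}}{(i\vee j)-1},\qquad\mathsf B_{ij}=\sum_{k=i\vee j}^{n-1}\frac1{k^2},\qquad\ell=\tfrac12\operatorname{tr}\mathsf A^2=\operatorname{tr}\mathsf B=\sum_{k=m+1}^{n-1}\frac{k-m}{k^2}.$$

Thus $\ell=\log(n/m)+O(1)\sim\log n$ and $1/\ell=O(\theta^2)$. The matrix $\mathsf B$ is positive semidefinite.

Write $Y=\widetilde O(y)$ if $Y=O_{\mathbb P}(\ell^\epsilon y)$ for every $\epsilon>0$. Write $Y\prec y$ for the stronger statement that $\|Y\|_q=O(\ell^\epsilon y)$ for all fixed $q$ and $\epsilon>0$. Both relations are preserved by products. Put $\varrho=\sqrt r\,\theta+r\theta^3$.

**Lemma A.2** (Harmonic-weight traces)**.** *The matrices $\mathsf A,\mathsf B$ have operator norm $O(1)$ and Frobenius norm $O(\sqrt\ell)$. Furthermore,*
$$\operatorname{tr}(\mathsf{AB})=2\ell+O(1),\qquad\operatorname{tr}\mathsf B^2=2\ell+O(1),\qquad\operatorname{tr}(\mathsf A^2\mathsf B)=6\ell+O(1).$$

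*Proof.* The matrix $\mathsf A_0=(1/(i\vee j))$ on the late indices has norm at most $4$ by Hardy's inequality. Direct summation gives $\operatorname{tr}\mathsf A_0^2=2\ell+O(1)$ and
$$\operatorname{tr}\mathsf A_0^3=6\sum_{m<i<j<k\le n}\frac1{jk^2}+O(1)=6\ell+O(1).$$
Both $\mathsf A$ and $\mathsf B+n^{-1}\mathbf{11}^\top$ differ from $\mathsf A_0$ by $O(m^{-1/2})$ in Frobenius norm. The rank-one term has nuclear norm at most one. These changes affect each trace by $O(1+\sqrt{\ell/m})=O(1)$. □

Let $R_i=\sum_{j\le i}\xi_j$. In the orthonormal basis, $D_{i+1}=\mathcal L(R_i)^\top\xi_{i+1}/i$. Define the early quantities

$$x=\frac{R_m}{\sqrt m},\qquad s=\frac1{\sqrt\ell}\sum_{i=2}^mD_i,\qquad V=\frac1\ell\sum_{i=2}^mD_iD_i^\top,\qquad N=(I+V)^{-1},\qquad\bar N=I-N .$$

Then $0\preceq\bar N\preceq I$ and $\bar N\preceq V$. By (8),

$$\mathbb E ss^\top=\mathbb EV=\ell^{-1}\sum_{i<m}i^{-1}I\preceq C\ell^{-1}(\log\ell)\,I. \tag{10}$$

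**Lemma A.3** (Cancellation of the early increments)**.** *We have $\|\mathcal M(x)\|=\widetilde O(\gamma)$, $|s|^2+\operatorname{tr}\bar N=\widetilde O(r\theta^2)$, and*
$$s^\top Ns-\operatorname{tr}\bar N=\widetilde O(\sqrt r\,\theta^2+r\theta^4).$$

*Proof.* Apply (T1) with $q=2$ to the matrices $\mathcal L(\xi_j)/\sqrt i$. This gives $\mathbb E\|\mathcal M(R_i/\sqrt i)\|\le C\gamma\log^2\ell$ for every $i$, which proves the first claim. The second follows from (10).

For the third we use a recursive least-squares identity, as in Lai and Wei (1982). Let $s_i,N_i,\bar N_i$ be the early quantities stopped at $i$, and put $e=D_{i+1}/\sqrt\ell$ and $h=e^\top N_is_i$. By the Sherman–Morrison formula, the increment of $s_i^\top N_is_i-\operatorname{tr}\bar N_i$ is

$$\frac{2h-h^2+e^\top N_i\bar N_ie}{1+e^\top N_ie}.$$

Given the past, $e$ is symmetric, so $2h/(1+e^\top N_ie)$ is a martingale difference. The conditional covariance of $e$ has norm $\omega_i=\|\mathcal M(R_i/\sqrt i)\|/(i\ell)$, and $\sum_{i<m}\omega_i=\widetilde O(\theta^2)$.

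The nonnegative variables $h^2$ and $e^\top N_i\bar N_ie$ have conditional means at most $\omega_i|s_i|^2$ and $\omega_i\operatorname{tr}\bar N_i$. By (10) and Doob's inequality, $\max_{i\le m}(|s_i|^2+\operatorname{tr}\bar N_i)=\widetilde O(r\theta^2)$. The conditional means therefore sum to $\widetilde O(r\theta^4)$. Lenglart's inequality gives the same bound for the sums of the two variables, and gives $\widetilde O(\sqrt r\,\theta^2)$ for the martingale. □

## B PROOF OF THE NULL EXPANSION

Stack the late vectors into $\boldsymbol\xi$, and let $\Xi$ be the matrix having them as columns. Define a vector $G$ and a symmetric matrix $E$ by

$$G_a=\frac{\boldsymbol\xi^\top(\mathsf A\otimes H_a)\boldsymbol\xi}{2\sqrt\ell},\qquad E_{ab}=\frac{\boldsymbol\xi^\top\{\mathsf B\otimes(H_a\circ H_b)\}\boldsymbol\xi}{\ell}-\mathbf 1\{a=b\}.$$

Both are centered, and $\mathbb EGG^\top=I$.

**Lemma B.1** (Gaussian late observations)**.** *Suppose $\boldsymbol\xi$ is standard Gaussian, keeping $H_a$ and $\gamma$ as above. Then:*

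*(i) $|G|\prec\sqrt r$, $\|E\|\prec\theta$ and $\|H_G\|\prec\sqrt\gamma$;*

*(ii) $\operatorname{Var}(G^\top YG)\le C\|Y\|_F^2$ for every deterministic symmetric $Y$;*

*(iii) the chi-square reference is exact for $|G|^2$;*

*(iv) $|EG|^2-G^\top EG=\mathcal B/\ell+\widetilde O(\varrho)$.*

*Proof. Step 1: operator norms.* Moment equivalence gives $|G|\prec\sqrt r$. For a standard Gaussian $z\in\mathbb R^p$, (T2) and (8) give

$$\|\mathcal L(z)\|\prec\sqrt\gamma. \tag{11}$$

For a unit vector $u$ it follows that $u^\top\mathbb E\mathcal M(z)^2u\le\mathbb E\{\|\mathcal M(z)\|\,|H_uz|^2\}\prec\gamma$.

Let $b_k$ be the eigenvalues of $\mathsf B$. They are nonnegative and bounded, with sum $\ell$. Diagonalizing $\mathsf B$ gives $E=\ell^{-1}\sum_kb_k\{\mathcal M(z_k)-I\}$ with independent standard Gaussian $z_k$. By (T1), $\|E\|_q=O\{\ell^\epsilon(\theta+\ell^{1/q}\theta^2)\}$. Since $q$ is arbitrary, $\|E\|\prec\theta$.

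Put $T_{ab}=\frac12\nabla G_a\cdot\nabla G_b$. The matrix $T-I$ has the form of $E$, with $\mathsf A^2/2$ in place of $\mathsf B$. Hence $\|T-I\|\prec\theta$, and $\|T\|$ has bounded moments.

Apply (T3) to $H_G$. Given $\boldsymbol\xi$, its Gaussian directional derivative has matrix variance $2\sum T_{ab}H_aH_b\preceq2\|T\|\Omega$. Now (T2) gives $\|H_G\|\prec\sqrt\gamma$, proving (i).

The Poincaré inequality gives $\operatorname{Var}(G^\top YG)\le8\mathbb E\{\|T\|\,|YG|^2\}\le C\|Y\|_F^2$, proving (ii).

*Step 2: the chi-square term.* We use Stein's method as in Nourdin and Peccati (2009). Gaussian integration by parts gives
$$\mathbb E\{G_a\psi(G)\}=\sum_b\mathbb E\{T_{ab}\partial_b\psi(G)\}.$$
By passing to subsequences, assume that $r$ is constant or tends to infinity. If $r$ is constant, this identity and $T\to I$ in $L^1$ give $G\Rightarrow N(0,I)$.

If $r\to\infty$, put $W=(|G|^2-r)/\sqrt{2r}$. For bounded $\psi$ with bounded derivative, the identity gives
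$$\mathbb E\{W\psi(W)\}=\mathbb E\Big\{\frac{\operatorname{tr}T-r}{\sqrt{2r}}\,\psi(W)+\frac{G^\top TG}{r}\,\psi'(W)\Big\}.$$
Here $\mathbb E(\operatorname{tr}T-r)^2\le C\Lambda/\ell=O(r\theta^2)$. Also $G^\top TG/r\to1$ in $L^1$, by Step 1 and (ii). Stein's lemma yields $W\Rightarrow N(0,1)$, which proves (iii).

*Step 3: the mean in (iv).* For symmetric $Y_i$ and $k\ge2$, the joint cumulant of the forms $\boldsymbol\xi^\top Y_i\boldsymbol\xi$, $i\le k$, is $2^{k-1}$ times the sum of the traces of their products over all cyclic orders. In particular,

$$\begin{aligned}
\operatorname{Cov}(G_a,E_{bc})&=\ell^{-3/2}\operatorname{tr}(\mathsf{AB})\,\tau_{abc},\\
\operatorname{Var}(E_{ab})&=2\ell^{-2}\operatorname{tr}(\mathsf B^2)\,\|H_a\circ H_b\|_F^2,\\
\mathbb E(G_aE_{ab}G_b)&=2\ell^{-2}\operatorname{tr}(\mathsf A^2\mathsf B)\,\|H_a\circ H_b\|_F^2 .
\end{aligned}$$

Expand $\mathbb E|EG|^2=\sum\mathbb E(G_aE_{ac}E_{cb}G_b)$ into three pairings and a fourth cumulant. The summed cumulant is $O(\ell^{-3})$ times a bounded number of terms. Each is a trace of size $O(\ell)$ in $\mathsf A,\mathsf B$, multiplied by a six-letter sum from Lemma A.1. It is therefore $O(\gamma\Lambda/\ell^2)=O(r\theta^4)$. By Lemma A.2,

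$$\begin{aligned}
\mathbb E|EG|^2&=\frac4\ell\Big(\sum\|H_a\circ H_b\|_F^2+\|\Pi\Omega\|_F^2+\sum\tau_{abc}^2\Big)+O(r\theta^4),\\
\mathbb E\,G^\top EG&=\frac{12}\ell\sum\|H_a\circ H_b\|_F^2+O(r\theta^4).
\end{aligned}$$

By (9), the difference is $\mathcal B/\ell+O(r\theta^4)$.

*Step 4: the variance in (iv).* We first show that

$$\|H_G\Xi\mathsf B\|\prec\sqrt{\gamma(r+\ell)}. \tag{12}$$

Let $\mathcal U=\{u:|u|\le\ell^\epsilon\sqrt r,\ \|H_u\|\le\ell^\epsilon\sqrt\gamma\}$ and $\mathcal Y=\{H_uy:u\in\mathcal U,\ |y|\le1\}$. The set $\mathcal Y$ has radius at most $\ell^\epsilon\sqrt\gamma$ and, by (11), width $O(\ell^{2\epsilon}\sqrt{r\gamma})$. The image of the unit ball under $\mathsf B$ has radius $O(1)$ and width $O(\sqrt\ell)$.

By (T4) and moment equivalence for Gaussian seminorms, every fixed $L^q$ norm of $\sup_{u\in\mathcal U}\|H_u\Xi\mathsf B\|$ is $O\{\ell^{2\epsilon}\sqrt{\gamma(r+\ell)}\}$. By (i), $\mathbb P(G\notin\mathcal U)$ decays faster than any power of $\ell$. On that event use $\|H_G\Xi\mathsf B\|\le|G|\,\|\Xi\mathsf B\|_F$, whose moments are polynomial in $\ell$. This proves (12).

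For fixed vectors $u,u'$, the gradient of $u^\top Eu'$ with respect to $\Xi$ is $2\ell^{-1}(H_u\circ H_{u'})\Xi\mathsf B$. For every $u$ we also have
$$\|H_u\Xi\mathsf B\|_F^2\le C\ell\,u^\top(I+E)u,\qquad\Big|\sum_au_a\nabla G_a\Big|^2\le2\|T\|\,|u|^2.$$
Put $v=EG$, so that $\|H_v\|_F=|v|\prec\sqrt r\,\theta$. The product rule gives

$$\begin{aligned}
|\nabla(G^\top EG)|&\le C\|T\|^{1/2}|v|+C\ell^{-1}\|H_G\|\,\|H_G\Xi\mathsf B\|_F\prec\sqrt r\,\theta,\\
\big|\nabla|v|^2\big|&\le C\|T\|^{1/2}|Ev|+C\ell^{-1}\big(\|H_G\|\,\|H_v\Xi\mathsf B\|_F+|v|\,\|H_G\Xi\mathsf B\|\big)\prec\sqrt r\,\theta^2+r\theta^3 .
\end{aligned}$$

The Poincaré inequality and Step 3 prove (iv). □

*Proof of Theorem 3.1. Step 1: separate early and late observations.* Let

$$c_m=m\sum_{k=m}^{n-1}k^{-2}\le2,\qquad\eta=\sqrt m\sum_{i>m}\frac{\xi_i}{i-1},\qquad\eta'=\sqrt m\sum_{i>m}\mathsf B_{ii}\xi_i .$$

The covariance of $\eta$ is $c_mI$, and that of $\eta'$ is a smaller multiple of $I$. Define

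$$g=\frac{\mathcal L(x)^\top\eta}{\sqrt\ell},\qquad V'=\frac{c_m\mathcal M(x)}\ell,\qquad E'=V'+\frac{\mathcal L(x)^\top\mathcal L(\eta')+\mathcal L(\eta')^\top\mathcal L(x)}\ell .$$

Substituting $R_k=\sqrt m\,x+\sum_{m<j\le k}\xi_j$ shows that $S_n/\sqrt\ell=w$, where $w=G+g+s$. It also shows that the conditional covariances of the late increments sum to $\ell(I+E+E')$.

*Step 2: replace the late observations by Gaussians.* In this step the exponents $C$ do not depend on $D$. Since $\mathbb E|D_i|^4\le\ell^Ci^{-2}$, replacing the late matrices $D_iD_i^\top$ by their conditional means changes their sum by $O_{\mathbb P}(\ell^Cm^{-1/2})$. The centered contribution of the diagonal of $\mathsf B$ to $E$ obeys the same bound, for both the original and Gaussian vectors.

After removing that contribution, $(G,E,\eta,\eta')$ is a vector of at most $\ell^C$ polynomials, each affine in every $\xi_i$. The coefficients involving index $i$ have squared sum $O(1/i)$. The part containing $\xi_i$ therefore has third absolute moment at most $\ell^Ci^{-3/2}$. This remains true when some inputs are replaced by standard Gaussians.

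Replace the inputs one at a time, as in Rotar' (1979). The first two Taylor terms match. The expectation of a test function with third derivatives bounded by one thus changes by at most $\ell^Cm^{-1/2}$. Smoothing indicators bounds the Prokhorov distance between the two laws by $\ell^Cm^{-1/8}$.

Choose $D$ large. Strassen's coupling theorem supplies standard Gaussian late vectors, independent of the early ones, such that the quantities built from them satisfy

$$S_n/\sqrt\ell=w+O_{\mathbb P}(r^{-1}\ell^{-2}),\qquad\widehat\Sigma_n/\ell=I+V+E+E'+O_{\mathbb P}(r^{-1}\ell^{-2}). \tag{13}$$

All late quantities now refer to these Gaussian vectors.

By Lemmas A.3 and B.1 and (11), $\|E\|=\widetilde O(\theta)$ and $\|E'\|+\|V'\|=\widetilde O(\theta^2)$. Hence $\widehat\Sigma_n/\log n\succeq\{1-o_{\mathbb P}(1)\}I$. In the original coordinates this reads $\widehat\Sigma_n/\log n\succeq\{1-o_{\mathbb P}(1)\}\Gamma$, which proves the assertion about the cutoff. Since $|w|^2=O_{\mathbb P}(r)$, the errors in (13) change $Q_n$ by $O_{\mathbb P}(\ell^{-2})$.

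*Step 3: expand the inverse.* Put $y=Nw$. Expanding around $I+V=N^{-1}$ gives

$$Q_n=w^\top Nw-y^\top(E+E')y+y^\top ENEy+\widetilde O(r\theta^3). \tag{14}$$

Let $v$ be any vector determined by the late observations. Given those observations, $v^\top g=x^\top\mathcal L(\eta)v/\sqrt\ell$ has second moment $|\mathcal L(\eta)v|^2/\ell$. Together with (10) and (11), this gives

$$|v^\top g|+|v^\top s|+|\bar N^{1/2}v|=\widetilde O(\theta)\,|v|. \tag{15}$$

We have $|g|+|s|=\widetilde O(\sqrt r\,\theta)$. Taking $v=G$ in (15) then gives $|\bar N^{1/2}w|=\widetilde O(\sqrt r\,\theta)$. Since $y-G=g+s-\bar Nw$, also $|y-G|=\widetilde O(\sqrt r\,\theta)$. Taking $v=EG$ gives
$$|\bar N^{1/2}EG|=\widetilde O(\sqrt r\,\theta^2),\qquad(EG)^\top(y-G)=\widetilde O(\sqrt r\,\theta^2+r\theta^3).$$
These bounds reduce (14) to

$$Q_n=w^\top Nw-G^\top E'G-G^\top EG+|EG|^2+\widetilde O(\varrho). \tag{16}$$

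*Step 4: cancel the early terms.* Write
$$w^\top Nw=|G|^2+2G^\top g+|g|^2-(G+g)^\top\bar N(G+g)+2s^\top N(G+g)+s^\top Ns .$$
By (15), $G^\top g=\widetilde O(\sqrt r\,\theta)$.

Now condition on the early observations. Then $G$ is centered with covariance $I$, and $g$ is centered Gaussian with covariance $V'$. Consequently $s^\top N(G+g)=\widetilde O(\sqrt r\,\theta)$. The conditional mean of $g^\top\bar Ng$ is at most $\|V'\|\operatorname{tr}\bar N=\widetilde O(r\theta^4)$, so Cauchy–Schwarz gives $G^\top\bar Ng=\widetilde O(r\theta^3)$.

We have $\|\bar N\|_F^2\le\operatorname{tr}\bar N$ and $\|V'\|_F=\widetilde O(\sqrt r\,\theta^2)$. Lemma B.1(ii) and the variance formula for a Gaussian quadratic form therefore give
$$G^\top\bar NG=\operatorname{tr}\bar N+\widetilde O(\varrho),\qquad G^\top V'G=\operatorname{tr}V'+\widetilde O(\varrho),\qquad|g|^2=\operatorname{tr}V'+\widetilde O(\varrho).$$

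Finally, $G^\top(E'-V')G=2x^\top H_G^2\eta'/\ell$. Given the late observations, this variable is centered. Its standard deviation is at most $2\|H_G\|\,\|\mathcal L(\eta')\|\,|G|/\ell=\widetilde O(\sqrt r\,\theta^2)$.

The two copies of $\operatorname{tr}V'$ cancel, leaving
$$w^\top Nw-G^\top E'G=|G|^2+(s^\top Ns-\operatorname{tr}\bar N)+\widetilde O(\varrho).$$
Lemma A.3 bounds the bracket. By (16) and Lemma B.1(iv),
$$Q_n=|G|^2+\mathcal B/\ell+\widetilde O(\varrho).$$
Replacing $\ell$ by $\log n$ costs $O(\gamma r\ell^{-2}\log\ell)=O(\varrho)$. Taking $Z_n=|G|^2$ and applying Lemma B.1(iii) completes the proof. □

## C PROOFS FOR CALIBRATION AND ADMISSIBLE RANKS

*Proof of Corollary 3.2.* The remainder in (5) is $o_{\mathbb P}(\sqrt r)$. Pass to subsequences on which $r$ is constant or diverges. In either case $(\chi^2_r-r)/\sqrt{2r}$ has a continuous limit law, so the reference is exact for $Q_n-\mathcal B/\log n$. Parts (i) and (ii) follow.

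For (iii), let $\widehat I=n^{-1}\sum\xi_i\xi_i^\top$. Then $\|\widehat I-I\|=O_{\mathbb P}\{n^{-1/2}(\log n)^{2c_0}\}$, and the estimated contrast space can be taken to be $\widehat I^{1/2}\mathcal V\widehat I^{1/2}$. Symmetric orthonormalization gives it a basis within $O(\|\widehat I-I\|)$ of the $H_a$ in Frobenius norm. Formula (9) is a sum of $O(r^3)$ bounded multilinear expressions in that basis. Hence $\widehat{\mathcal B}-\mathcal B=O_{\mathbb P}(r^3\|\widehat I-I\|)=o_{\mathbb P}(1)$. □

*Proof of Theorem 3.3.* In (i), $\gamma\le r$ gives (4) and $r\theta^6\le r^4/\log^3n=o(\log^{-1/3}n)$. Also $|\mathcal B|\le8r^2=o(\sqrt r\log n)$, so Corollary 3.2 applies.

For (ii) and (iii), let the density satisfy $f_-\le f\le f_+$, and put $\mathsf C=\operatorname{Cov}(\zeta_1)$. The formula $\operatorname{Var}_Ph=\min_c\int(h-c)^2f$ gives $2f_-I\preceq\mathsf C\preceq2f_+I$.

Take $U=\mathsf C^{1/2}$. Every $H\in\mathcal V$ equals $\mathsf C^{1/2}F\mathsf C^{1/2}$, where $F$ acts as a scalar $F_\lambda$ on each eigenspace, and $\|H\|_F\ge2f_-\|F\|_F$. By homogeneity, the squares of an orthonormal basis of an eigenspace sum everywhere to its dimension $m_\lambda$. Thus $|F\varphi(x)|=\|F\|_F$ and $|\varphi(x)|^2=J$. Since $H\xi_1=\mathsf C^{1/2}F\zeta_1$,

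$$\gamma\le2f_+/f_-^2,\qquad|\xi_1|^2\le2J/f_- . \tag{17}$$

Hence $|\mathcal B|=O(r)$ and $r\theta^6=O(r/\log^3n)$. Corollary 3.2 proves (ii) and the first claim of (iii).

Write $H_a=\mathsf C^{1/2}F^{(a)}\mathsf C^{1/2}$. Then
$$\sum_a(F^{(a)}_\lambda)^2=\max_{\|H\|_F=1}F_\lambda^2\le\frac1{4f_-^2m_\lambda},\qquad\Omega\preceq2f_+\mathsf C^{1/2}\sum_a(F^{(a)})^2\,\mathsf C^{1/2}.$$
It follows that $\Lambda\le(f_+/f_-)^4\sum_\lambda1/m_\lambda$, summed over the retained eigenspaces. On a sphere of dimension at least two, degree $k$ has multiplicity at least $2k+1$. Thus $\mathcal B=O(\log J)=o(\log n)$.

For uniform $P$, we have $\mathsf C=2I$. The $H_a$ then commute, and (3) gives $\mathcal B\le0$. □

## D PROOFS FOR THE CIRCLE THRESHOLDS

For $K$ distinct times, the matrix $(e^{-4\pi^2k^2t_l})_{k,l\le K}$ is a nonsingular generalized Vandermonde matrix. The $F_l$ therefore span the projections $\mathsf P_k$ onto the frequencies $\pm k$, $1\le k\le K$.

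*Proof of Theorem 4.1. Step 1: pass to translation-invariant sums.* In the complex Fourier basis, the feature covariance is proportional to
$$\mathsf C_{jk}=\widehat f(j-k)-\widehat f(j)\widehat f(-k),\qquad0<|j|,|k|\le K.$$
Its spectrum lies in $[\min f,\max f]$, so $r=K$. The matrices $\widetilde H_k=\mathsf C^{1/2}\mathsf P_k\mathsf C^{1/2}$ form a basis of $\mathcal V$. Their Gram matrix $\widetilde\Gamma$ has spectrum bounded above and away from zero, uniformly in $K$.

By analyticity, the entries of $\mathsf C$ and $\widetilde\Gamma$ are $O(e^{-c|j-k|})$. The same holds for $\widetilde\Gamma^{-1}$ by the Combes–Thomas argument. Conjugation by $\operatorname{diag}(e^{\pm\epsilon j})$ changes $\widetilde\Gamma$ by $O(\epsilon)$ in norm, so for small $\epsilon$ the conjugated inverse is bounded.

Suppose that indices keep fixed differences and move away from both $1$ and $K$. In a trace of products of the $\widetilde H_k$, only the all-positive and all-negative frequency choices survive. With cyclic indexing,

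$$\operatorname{tr}(\widetilde H_{k_1}\cdots\widetilde H_{k_q})\to2\operatorname{Re}\prod_{i=1}^q\widehat f(k_i-k_{i+1}). \tag{18}$$

In particular, $\widetilde\Gamma_{jk}\to2\widehat f_2(j-k)$. A uniformly convergent Neumann series then gives $(\widetilde\Gamma^{-1})_{jk}\to\frac12\widehat\psi(j-k)$, where $\psi=1/f_2$.

Insert $\sum_aH_a\otimes H_a=\sum_{j,k}(\widetilde\Gamma^{-1})_{jk}\widetilde H_j\otimes\widetilde H_k$ into the four terms on the right of (9). Each summand decays exponentially in the diameter of its index set. By dominated convergence, each term divided by $K$ converges to the corresponding sum of limiting entries over $\mathbb Z$, with one index fixed at zero.

*Step 2: evaluate the sums.* Let $x_1,\dots,x_q$ be independent with density $f$. Let $s_j=x_j-x_{j-1}$ be the sides of the closed polygon they form. The product in (18) equals $\mathbb E\exp(-2\pi\mathrm i\sum k_js_j)$. Taking its real part corresponds to reflecting the polygon with probability one half.

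By Fourier inversion, summing over both indices of a factor $\widehat\psi(k-k')$ inserts $\psi(s)\delta(s+s')$ for the corresponding sides. Summing over $k'$ with $k=0$ inserts $\psi(s')$. The inversions are valid because $f$ and $\psi$ are smooth.

In $\Lambda$, adjacent sides of a quadrilateral are paired, which identifies two opposite vertices. In $\Lambda'$, opposite sides are paired, which gives a parallelogram. Thus
$$\frac\Lambda K\to\frac12\int f^2u^2,\qquad\frac{\Lambda'}K\to\frac12\iint f_4(s,t)\psi(s)\psi(t)\,ds\,dt .$$

In $\sum\tau_{abc}^2$, the sides of two triangles are matched. In $\|\Pi\Omega\|_F^2=\sum\tau_{aac}\tau_{bbc}$, each triangle has two vertices identified, and the link between the triangles contributes $\psi(0)=1/\int f^2$. Thus
$$\frac1K\sum\tau_{abc}^2\to\frac12\iint f_3(s,t)^2\psi(s)\psi(t)\psi(s+t)\,ds\,dt,\qquad\frac{\|\Pi\Omega\|_F^2}K\to\frac{(\int f^2u)^2}{2\int f^2}.$$
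Formula (9) now gives $\mathcal B/K\to\beta(f)$.

*Step 3: the size.* By (17), $\gamma$ is bounded. For finite $c$, apply Corollary 3.2(ii). If $K/\log^2n\to\infty$, then $\sqrt K=o(K/\log n)$, and (5) gives
$$Q_n=K+\{\beta(f)+o_{\mathbb P}(1)\}K/\log n.$$
The critical value is $K+O(\sqrt K)$, so $\pi_n\to1$ when $\beta(f)>0$.

*Step 4: expansion near the uniform law.* Put $\varepsilon=\|f-1\|_\infty$. Then $f_2-1$, $\psi-1$ and $f_4-1$ are uniformly $O(\varepsilon^2)$, and $\int(\psi-1)=O(\varepsilon^4)$.

The function $u$ differs from a constant by $(f-1)*(\psi-1)=O(\varepsilon^3)$. The last two terms in the braces of (6) therefore sum to $-\min_c\int f^2(u-c)^2=O(\varepsilon^6)$.

Let $h(s,t)=f_2(s)f_2(t)f_2(s+t)$. Then $f_3-h=O(\varepsilon^3)$, $\iint f_3=1$ and $\iint h=1+O(\varepsilon^6)$. The first term is
$$\iint\frac{f_3^2}h=2\iint f_3-\iint h+\iint\frac{(f_3-h)^2}h=1+O(\varepsilon^6).$$

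For the second term, use $\int f_4(s,t)\,dt=f_2(s)^2$ and
$$\psi(s)\psi(t)=\psi(s)+\psi(t)-1+\{\psi(s)-1\}\{\psi(t)-1\}.$$
These give
$$\iint f_4(s,t)\psi(s)\psi(t)\,ds\,dt=2-\int f_2^2+O(\varepsilon^6)=1-\sum_{k\ne0}|\widehat f(k)|^4+O(\varepsilon^6).$$
Substitution in (6) proves (7). □

*Proof of Theorem 4.2.* Suppose the support has $r'\le K$ distinct nonzero distances. It then has at most $2K+1$ points, so the centered features span $L_0^2(P)$, the space of mean-zero functions. In this space,
$$\xi_1=\frac1{\sqrt2}\Big(\frac{\mathbf 1_{X_1}}{P\{X_1\}}-\frac{\mathbf 1_{Y_1}}{P\{Y_1\}}\Big),\qquad|\xi_1|^2\le\frac1{\min_xP\{x\}},$$
where the minimum is over the support.

Polynomials of degree $K$ in $\cos2\pi s$ interpolate arbitrary values at zero and at the $r'$ distances. Hence $\mathcal V$ consists of all operators on $L_0^2(P)$ obtained by doubly centering a kernel $F(x-y)$ with $F$ even. Testing on differences of two point masses shows that such an operator vanishes only when $F$ is constant on the differences of the support. Thus $r=r'$.

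*Part (i).* Here $r=p(p+1)/2$, so $\mathcal V$ is the space of all symmetric operators, and $\gamma=\mathbb E|\xi_1|^2=p$. For symmetric $Y$ we have $\sum_aH_aYH_a=\{Y+(\operatorname{tr}Y)I\}/2$. This gives $\Lambda=p(p+1)^2/4$ and $\Lambda'=p(p+3)/4$. Only the commutator term of (3) remains, so
$$\mathcal B=2(\Lambda-\Lambda')=p(p-1)(p+2)/2,\qquad\mathcal B/\sqrt{2r}\sim r .$$
If $r=O(\log n)$, then $r\theta^6=O(\log^{-1/2}n)$ and Corollary 3.2(ii) applies. If $r/\log n\to\infty$, then $\mathcal B/\log n\asymp r\theta^2$ dominates both $\sqrt r$ and the remainder in (5). Hence $\pi_n\to1$.

*Part (ii).* Put $w=1/32$ and $\vartheta=1/(4\nu)$. There are $\nu/2$ nonzero lattice distances and $\nu$ further distances from $\vartheta$ to the lattice. The point $\vartheta+1/2$ adds none, so $r=3\nu/2$.

Let $w'=P\{0\}=w+7/(8\nu)$, and define the orthogonal unit vectors
$$e=\frac{\mathbf 1_\vartheta-\mathbf 1_{\vartheta+1/2}}{\sqrt{2w}},\qquad e'=\frac{\mathbf 1_0-\mathbf 1_{1/2}}{\sqrt{2w'}} .$$
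If $H$ corresponds to $F$, then $\langle e,He\rangle/w=\langle e',He'\rangle/w'=F(0)-F(1/2)$. Hence $Y=e\otimes e-(w/w')\,e'\otimes e'$ is orthogonal to $\mathcal V$, and $\|Y\|_F\le\sqrt2$. We bound $\langle\Omega,Y\rangle$ from below.

The number $\langle e,\Omega e\rangle$ is the trace of the quadratic form $H\mapsto|He|^2$ on $\mathcal V$. Consider the functions $F$ that vanish on the lattice and satisfy $F(s+1/2)=-F(s)$. They give a subspace of dimension $\nu/2$. On it, $H=e\otimes v+v\otimes e$ with $v\perp e$, so $|He|^2=\|H\|_F^2/2$. Therefore $\langle e,\Omega e\rangle\ge\nu/4$.

For general $F$, invariance of $P$ under the half-turn gives
$$He'(y)=\sqrt{w'/2}\,\{F(y)-F(y-1/2)\}.$$
Let $\sigma_F^2$ be the variance of $F$ under the uniform lattice law. The lattice component of $P$ contributes at most $2w'(7/8)\sigma_F^2$ to $|He'|^2$. Since $\|H\|_F$ is the $L^2(P\otimes P)$ distance from $F(x-y)$ to the additive functions, $\|H\|_F^2\ge(7/8)^2\sigma_F^2$.

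The four added point masses contribute a quadratic form of rank at most four, bounded by $\|H\|_F^2$. Taking traces gives, for large $\nu$,
$$\langle e',\Omega e'\rangle\le\tfrac{16}7w'r+4=\tfrac3{28}\nu+O(1)\le\nu/8 .$$

Thus $\langle\Omega,Y\rangle\ge\nu/8$ and $\|\Pi^\perp\Omega\|_F^2\ge\nu^2/128$. Lemma A.1 yields $-8r^2\le\mathcal B\le-cr^2$ for large $\nu$. Since $\gamma\le r=O\{(\log n)^{1-\delta}\}$, the remainder in (5) is $o_{\mathbb P}(\sqrt r+r^2/\log n)$. After division by $\sqrt{2r}$, the bias is negative and of exact order $r^{3/2}/\log n$. Both remaining assertions follow. □
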